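# Tightness of Set Packing down to the Recovery Threshold with Application to Planted Entity Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Column generation for entity resolution solves a linear programming (LP) relaxation of weighted set packing. Such relaxations are reported to be tight in practice. We prove tightness in a planted model and find the threshold at which it appears.

The model has $n$ records and independent pairwise comparisons, with Kullback–Leibler divergence $\kappa$ between matches and non-matches. Weights are log-likelihood ratios plus a small positive bias. We assume that the likelihood ratios are regular, that no single comparison is decisive, and that entities have at most $n^\zeta$ records for a small constant $\zeta$. If every entity has at least $(2+\varepsilon)\log n/\kappa$ records, then with high probability every optimal vertex of the relaxation is integral. This includes a range in which the optimum misplaces polynomially many records.

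The constant 2 is sharp. For entities of equal size at most $(2-\varepsilon)\log n/\kappa$, every estimator has vanishing expected F1 score. If moreover the comparisons are Gaussian with $n^{-\zeta}\le\kappa\le\zeta$, the relaxation has an additive gap of order $n$. Above the threshold, the cycle and odd wheel relaxation is off by a polynomial factor, even with a semidefinite constraint.

## 1 Introduction

This paper asks when the set-packing relaxation of entity resolution has an integral optimum.

**The Problem Setup.** Entity resolution partitions records according to the real-world entities that they describe. Lokhande et al. (2020) score pairs of records, treat every subset of records as a candidate entity, and solve a minimum weight set packing (MWSP) problem by column generation (CG). CG solves only the LP relaxation, so the method relies on the empirical finding that this relaxation is tight (Yarkony et al. 2020). The F1 scores of Lokhande et al. lie between 0.63 and 0.96. A relevant explanation of tightness must therefore cover optima that differ from the ground truth.

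**Traditional Approaches.** The usual way to prove a clustering relaxation tight on random data is to build a dual certificate for the planted partition (Awasthi et al. 2015; Chen and Xu 2016). That method stops working once a single record is better placed in a wrong entity. Bandeira, Khoo, and Singer (2014) drew attention to this obstacle for semidefinite relaxations.

**Certifying an Unknown Optimum.** We price each ambiguous record at about its value to its best entity, whether or not that entity is the right one. A likelihood ratio estimate shows that very few records are cheap. This estimate has two consequences. The graph joining ambiguous records to their plausible entities is a forest, which makes the competition for them integral. Also, every subset that is far from a true entity has positive reduced cost.

**Core Contribution.** We work in the planted model of Section 2.2, under its assumptions (A1)–(A3). The statements about relaxations hold with high probability.

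1. With a small positive bias, the MWSP relaxation is tight when all entities have at least $(2+\varepsilon)\log n/\kappa$ records (Theorem 1). Sizes may be unequal, and the LP is told neither the sizes nor the number of entities.
2. For equal sizes in an explicit range, this integral optimum misplaces polynomially many records (Theorem 2).
3. For equal sizes below the threshold, no estimator has non-vanishing expected F1 score (Theorem 3). For Gaussian comparisons with $n^{-\zeta}\le\kappa\le\zeta$, the relaxation is then not tight (Theorem 4).
4. Lokhande et al. ask whether MWSP can be strictly tighter than the cycle and odd wheel relaxation. On the instances of Theorem 1, the two differ by a factor of at least $n^{1-6\zeta}$ (Proposition 5).

**Paper Organization.** Section 2 gives the formulation, the model and related work. Section 3 constructs the dual certificate. Section 4 shows that the threshold is sharp, and Section 5 concludes. The appendix treats the cycle and odd wheel relaxation.

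## 2 Preliminaries

Section 2.1 recalls MWSP. Section 2.2 defines the random model, and Section 2.3 compares our results with earlier ones.

### 2.1 MWSP and its LP Relaxation

**Records and hypotheses.** Let $\mathcal D$ be a set of $n$ records, indexed by $d$. A hypothesis is a nonempty subset $g\subseteq\mathcal D$. Each unordered pair $e$ has a weight $w_e$, and $w(g)$ is the total weight of the pairs inside $g$. In the notation of Lokhande et al., $\theta=-w/2$ and $\Gamma_g=-w(g)$. We write the relaxation as a maximization:

$$
\mathrm{LP}=\max_{\gamma\ge0}\ \sum_g w(g)\gamma_g\quad\text{s.t.}\quad\sum_{g\ni d}\gamma_g\le1\quad\forall d\in\mathcal D. \tag{1}
$$

Integral solutions are called packings, and $\mathrm{ILP}$ is the best value of a packing. The relaxation is *tight* if $\mathrm{LP}=\mathrm{ILP}$.

**Prices.** For prices $p_d$, put $p(g)=\sum_{d\in g}p_d$ and $\Phi(g)=w(g)-p(g)$. The reduced cost of $g$ is $-\Phi(g)$. The prices are dual feasible when $p\ge0$ and $\Phi\le0$.

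**Accuracy.** If $\hat E$ is the set of pairs declared to match and $E^*$ is the true set, the F1 score is $2|\hat E\cap E^*|/(|\hat E|+|E^*|)$.

### 2.2 The Planted Model

The ground truth partitions $\mathcal D$ into entities $C_1,\dots,C_k$ of sizes $s_1,\dots,s_k$. Each pair $e$ has an independent comparison $X_e$. Its law is $P$ if $e$ lies inside an entity and $Q$ otherwise. The laws are distinct and mutually absolutely continuous, and they may depend on $n$. Put

$$
L=\log n,\qquad \ell=\log\frac{dP}{dQ},\qquad \kappa=\mathbb E_P\,\ell,\qquad \psi(\rho)=\log\mathbb E_Q\,e^{\rho\ell}.
$$

We use the match weights of Fellegi and Sunter (1969) with a bias:

$$
w_e=\ell(X_e)+b,\qquad b=\eta\kappa,\qquad 0\le\eta\le1.
$$

A matched pair has mean weight $\mu=\kappa+b$. We write $\ell(A)$ for the sum of $\ell(X_e)$ over the pairs inside $A$.

**Assumptions.** For constants $K\ge1$ and $\zeta>0$:

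- **(A1) Regularity.** $\psi$ is finite near $[0,2]$, and $\psi''\le K\kappa$ on $[0,2]$.
- **(A2) No decisive comparison.** $\kappa\le\zeta L$, and $P(|\ell|>\zeta L)+Q(|\ell|>\zeta L)\le n^{-3}$.
- **(A3) Small entities.** $s_i\le n^\zeta$ for all $i$.

Any two fixed laws with full support on a finite set of agreement patterns satisfy (A1) for some $K$, and (A2) for large $n$.

The *Gaussian model* has $P=N(\sqrt{2\kappa},1)$ and $Q=N(0,1)$, so $\psi(\rho)=\kappa\rho(\rho-1)$. It satisfies (A1) with $K=2$, and (A2) when $\kappa\le\zeta^2L/20$ and $n$ is large. Thus $\kappa$ may be of order $L$, in which case the threshold size $2L/\kappa$ is a large constant.

**Conventions.** "Whp" means with probability tending to 1 as $n\to\infty$, with all constants fixed. Constants in $O(\cdot)$ may depend on $\varepsilon,K,\eta$, but not on $\zeta$. We write $o_\zeta(1)$ for a quantity that can be made uniformly as small as desired by taking $\zeta$ small and then $n$ large. Likewise $o_\zeta(L)=o_\zeta(1)L$.

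Since $\psi(1)=0$ and $\psi'(1)=\kappa$, (A1) gives

$$
\log\mathbb E_P\,e^{t(w-\mu)}=\psi(1+t)-t\kappa\le K\kappa t^2/2\qquad(|t|\le1). \tag{2}
$$

**Lemma 1.** Under (A1)–(A3), whp:

(i) $|w_e|\le2\zeta L$ for every pair $e$;

(ii) every subset $A$ of an entity, with $a=|A|$, satisfies

$$
\Big|w(A)-\mu\tbinom a2\Big|=\Big|\ell(A)-\kappa\tbinom a2\Big|\le o_\zeta(1)\,a\,(L+\kappa a).
$$

*Proof.* Part (i) follows from (A2) and a union bound. For (ii), let $t=\zeta^{1/3}$. If $a\le t^{-2}$, then (i) bounds the deviation by $2\zeta La^2\le2tLa$.

If $a>t^{-2}$, Eq 2 shows that the deviation exceeds $K\kappa ta^2/4+(2+\zeta a)L/t$ with probability at most $2n^{-2-\zeta a}$. This threshold has the required form because $2/t\le2ta$. The failure probabilities sum to at most $\sum_i2n^{-2}(1+n^{-\zeta})^{s_i}\le2e/n$. ∎

### 2.3 Related Approaches

*Worst-case analysis.* Eq 1 goes back at least to Mehrotra and Trick (1998), and is now also called the cluster LP. For unweighted disagreement minimization, its integrality gap is at least $4/3$ (Cao et al. 2024). A recent preprint shows that the gap is exactly $4/3$ (arXiv:2612.40007). These results do not say when the gap vanishes.

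*Statistical thresholds.* Hajek, Wu, and Xu (2017) found the analogous threshold, with the same constant 2, for one hidden community. Our (A1) adapts their regularity assumption. Mossel et al. (2023) and Hou and Liu (2026) study thresholds and all-or-nothing behavior for general planted subgraphs. Theorem 3 is a result of this familiar kind, proved by a conditional second moment argument (see Banks et al. 2018). Our main contribution is that the *relaxation* becomes tight at this point.

*Tightness of relaxations.* Guo, Fang, and Lu (2026) study semidefinite tightness with logarithmically many communities. We have at least $n^{1-\zeta}$ entities. Tightness without exact recovery is known for angular synchronization, a continuous problem (Bandeira, Boumal, and Singer 2017). Coja-Oghlan (2006) certifies minimum bisections that need not be the planted ones. Our division into a reliable core and small uncertain components is in the spirit of that work. We also use the standard exactness of local consistency on trees (Wainwright and Jordan 2008). We know of no earlier tightness threshold for Eq 1 in a planted model.

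## 3 A Dual Certificate for an Unknown Optimum

This section proves our main result.

**Theorem 1.** Let $0<\varepsilon\le1$, $K\ge1$ and $0<\eta\le\varepsilon/(300K)$. For every sufficiently small $\zeta>0$, the following holds. Assume (A1)–(A3) and

$$
s_i\,\kappa\ge(2+\varepsilon)\log n\qquad\text{for all }i.
$$

Then whp:

(a) every optimal solution of Eq 1 is a convex combination of optimal packings;

(b) every optimal packing is a partition $g_1,\dots,g_k$ with $|g_i\triangle C_i|=O(1)$ and $\sum_i|C_i\setminus g_i|\le n^{1-\eta/2}$. In particular, its F1 score tends to 1.

Section 3.1 defines scores. Section 3.2 shows that few records score poorly with every entity, and Section 3.3 derives the forest. Section 3.4 sets the prices, and Section 3.5 checks them against all hypotheses.

### 3.1 Scores and Exceptional Records

Fix

$$
h=4\eta/3,\quad \beta=1-h,\quad \tau=hL/100,\quad r=\lceil8/h\rceil,\quad U_i=s_i\mu\ge(2+\varepsilon)L.
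$$

Note that $h\le\varepsilon/(200K)$. Let $\Lambda(\rho)=\log\mathbb E_Q\,e^{\rho w}=\psi(\rho)+\rho b$. By Eq 2,

$$
\Lambda(\beta)\le-h\kappa+K\kappa h^2/2+3h\kappa/4\le-h\kappa/8. \tag{3}
$$

The *score* of record $d$ with entity $i$ is $\sigma_{di}=\sum_{d'\in C_i\setminus\{d\}}w_{dd'}$. The vector $(\sigma_{di})_i$ is the *row* of $d$, and its entries are independent. Let $u_d$ be the score of $d$ with its own entity, and let $\sigma_d^*=\max_i\sigma_{di}$.

If $|g\triangle C_i|=O(1)$ and $d\notin g$, Lemma 1(i) gives

$$
w(g\cup\{d\})-w(g)=\sigma_{di}+o_\zeta(L). \tag{4}
$$

Different rows are nearly independent, in the following sense.

**Lemma 2.** Fix distinct records $d_1,\dots,d_q$ with $q\le r$, and measurable sets $\mathcal A_1,\dots,\mathcal A_q$ of rows. The probability that Lemma 1(i) holds and the row of each $d_j$ lies in $\mathcal A_j$ is at most

$$
2\prod_j\Pr\big[\text{the row of }d_j\text{ is within }4r\zeta L\text{ of }\mathcal A_j\text{ in the maximum norm}\big].
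$$

*Proof.* Two rows share only the weight of the pair joining their records. For each such pair, replace that weight in one of the two rows by an independent copy. The new rows are independent and have their original laws. With probability at least $1/2$, independently of the data, all copies have absolute value at most $2\zeta L$. If Lemma 1(i) also holds, no entry moves by more than $4r\zeta L$. ∎

A record $d\in C_i$ is *weak* if $u_d<0.9U_i$. It is *tempted* if $\sigma_{dj}>(1+\varepsilon/8)L$ for some $j\ne i$. It is *exceptional* if it is weak or tempted, and *regular* otherwise. The *core* $C_i^\circ$ is the set of regular records of $C_i$.

**Lemma 3.** Whp there are at most $n^{1-h/2}$ exceptional records, and every entity contains fewer than $r$ of them.

*Proof.* By Eq 2 with $t=-1/(10K)$, a record of $C_i$ is weak with probability at most

$$
\exp\big(-U_i/(200K)+o_\zeta(L)\big)\le n^{-2h+o_\zeta(1)}.
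$$

By Eq 3, it is tempted with probability at most $n\,e^{-\beta(1+\varepsilon/8)L}\le n^{-2h}$. So it is exceptional with probability at most $n^{-h}$, even if both thresholds are relaxed by $4r\zeta L$.

Markov's inequality gives the first claim. By Lemma 2, the second fails with probability at most $2n\cdot n^{\zeta r}n^{-hr}+o(1)=o(1)$. ∎

### 3.2 Few Records Are Cheap

A record that fits its own entity badly still has many other entities to choose from. This puts a floor under its best score. Define

$$
G_i(x)=\min_{0\le\rho\le1}e^{s_i\Lambda(\rho)-\rho x},\qquad G(x)=\sum_iG_i(x).
$$

Each $G_i$ is continuous, nonincreasing and at most 1. By the Chernoff bound and Eq 3,

$$
\Pr[\sigma_{di}\ge x]\le G_i(x)\le e^{-\beta x}\quad(d\notin C_i),\qquad G_i(x-y)\le e^yG_i(x)\quad(y\ge0). \tag{5}
$$

The same functions control the lower tail of $u_d$. Indeed, $\mathbb E_P\,e^{-(1-\rho)w}=e^{\Lambda(\rho)-b}$, and convexity gives $\Lambda\ge-\kappa$ on $[0,1]$. Since $u_d$ has $s_i-1$ terms and $s_ib\ge3hL/2$,

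$$
\Pr[u_d\le x]\le e^{x-s_ib+\mu}\,G_i(x)\le n^{-3h/2+2\zeta}\,e^x\,G_i(x)\qquad(d\in C_i). \tag{6}
$$

The factor $n^{-3h/2}$ is what the bias provides.

We also need a lower bound. Let $Y$ be a sum of $m$ independent non-match weights, with $m\kappa=O(L)$. Let $\rho\in[0,1]$ and $x=m\Lambda'(\rho)$. Under the law tilted by $e^{\rho Y}$, the sum has mean $x$ and variance $O(L)$. Chebyshev's inequality and a change of measure give

$$
\Pr\big[|Y-x|\le O(\sqrt L)\big]\ge\exp\big(m\Lambda(\rho)-\rho x-O(\sqrt L)\big). \tag{7}
$$

Define the *floor* $\varphi_0=\min\{x\ge0:G(x)\le n^\zeta\}$, and put $\varphi_d=\max(u_d,\varphi_0)$. By Eq 5, $\varphi_0\le L/\beta$.

**Lemma 4.**

(i) Whp $\sigma_d^*\ge\varphi_d-o_\zeta(L)$ for all $d$.

(ii) $\sum_d\mathbb E\,e^{-\beta\varphi_d}\le n^{-h/3}$.

*Proof.* Let $\alpha=n^{-3h/2+4\zeta}$. By Eq 6 and (A3),

$$
\sum_d\Pr[u_d\le x]\le\min(n,\alpha e^x)\qquad(x\ge\varphi_0). \tag{8}
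$$

(i) Since $\sigma_d^*\ge u_d$, we need only compare $\sigma_d^*$ with $\varphi_0$. If $\varphi_0=0$, Eq 8 shows that whp all $u_d$ are positive.

Otherwise $G(\varphi_0)=n^\zeta$. By Eq 3, the entities with $s_i\kappa>8L/h$ together contribute at most 1 to this sum. Consider any other entity. We have

$$
s_i\Lambda'(0)<0<\varphi_0<U_i=s_i\Lambda'(1),
$$

where the first inequality follows from convexity and $\Lambda(\beta)<0=\Lambda(0)$. So some $\rho\in(0,1)$ has $s_i\Lambda'(\rho)=\varphi_0$. For $d\notin C_i$, Eq 7 gives

$$
\Pr\big[\sigma_{di}\ge\varphi_0-O(\sqrt L)\big]\ge e^{-O(\sqrt L)}G_i(\varphi_0).
$$

For fixed $d$ these events are independent. Their probabilities sum to at least $e^{-O(\sqrt L)}(n^\zeta-2)\ge n^{\zeta/2}$. All of them fail with probability at most $\exp(-n^{\zeta/2})$, and a union bound over $d$ finishes the proof.

(ii) Since $\varphi_d\ge\varphi_0$, Eq 8 gives

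$$
\sum_d\mathbb E\,e^{-\beta\varphi_d}\le\int_{-\infty}^\infty\beta e^{-\beta x}\min(n,\alpha e^x)\,dx=\frac{n^h\alpha^\beta}{h}\le n^{-h/3}.
$$

The last step uses $\beta\ge0.99$. ∎

### 3.3 The Candidate Graph Is a Forest

The *candidates* of $d$ are the entities in $N(d)=\{i:\sigma_{di}\ge\sigma_d^*-\tau\}$. The only candidate of a regular record is its own entity. Let $F_i$ be the set of exceptional records $d$ with $i\in N(d)$. The *candidate graph* is the bipartite graph joining each entity $i$ to the records of $F_i$.

**Lemma 5.** Whp the candidate graph is a forest, and $|F_i|\le2r$ for all $i$.

*Proof.* Let $N^+(d)$ consist of the entity of $d$ and all $i$ with $\sigma_{di}\ge\varphi_d-2\tau$. On the event of Lemma 4(i), $i\in N(d)$ implies $\sigma_{di}\ge\varphi_d-\tau-o_\zeta(L)$. By Lemma 2, we may therefore count configurations of at most $r$ records as if their rows were independent. The cost is a factor 2 and the replacement of $N$ by $N^+$.

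*Degrees.* By Eq 5 and Lemma 4(ii),

$$
\sum_{d\notin C_i}\Pr[i\in N^+(d)]\le e^{2\tau}n^{-h/3}\le n^{-h/4}. \tag{9}
$$

So some entity is a candidate of $r$ outside records with probability at most $2n^{1-hr/4}+o(1)=o(1)$. Together with Lemma 3, this gives $|F_i|\le2r$.

*Paths.* For $i\ne j$, let $M_{ij}=\sum_d\Pr[i,j\in N^+(d)]$, and let $M_{ii}=0$. We claim that every row sum of $M$ is at most $n^{-h/4}$.

First take $d\notin C_i$. Given $u_d$ and $\sigma_{di}$, the expected number of other members of $N^+(d)$ is at most $1+G(\varphi_0-2\tau)\le2e^{2\tau}n^\zeta$. By the first inequality of Eq 9, these records contribute at most $2e^{4\tau}n^{\zeta-h/3}$ to row $i$.

Next take $d\in C_i$. Splitting on whether $d$ is weak, its contribution is at most

$$
\mathbb E\,G(\varphi_d-2\tau)\le e^{2\tau}\big(n^{\zeta-h}+n^{1-1.8\beta}\big).
$$

There are at most $n^\zeta$ such records. Since $e^{4\tau}=n^{h/25}$, the claim follows.

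A path through $r$ records and $r+1$ entities therefore exists with probability at most $2n^{1-hr/4}+o(1)=o(1)$. This excludes cycles through more than $r$ records.

*Short cycles.* The probability of a cycle through $q$ records, where $2\le q\le r$, is at most $2\operatorname{tr}M^q+o(1)$. Let $k_i$ be the number of entities of size $s_i$. Entities of equal size are exchangeable, so the row sum bound gives $M_{ji}\le2n^{-h/4}/k_i$. Hence

$$
\operatorname{tr}M^q=\sum_{i,j}(M^{q-1})_{ij}M_{ji}\le2n^{-hq/4}\sum_i\frac1{k_i}\le2n^{\zeta-hq/4}=o(1).
$$

Here $\sum_i1/k_i$ is the number of distinct sizes. ∎

### 3.4 Constructing the Prices

From now on we assume the events of Lemmas 1, 3, 4(i) and 5. Call a hypothesis *local* if it equals $C_i^\circ\cup T$ for some $i$ and some $T\subseteq F_i$. The *local LP* is

$$
\max_{z\ge0}\ \sum_{i,\,T\subseteq F_i}w(C_i^\circ\cup T)\,z_{iT}\quad\text{s.t.}\quad\sum_Tz_{iT}=1\ \ \forall i,\qquad\sum_{i,\,T\ni d}z_{iT}=1\ \ \forall\text{ exceptional }d. \tag{10}
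$$

It is feasible because every record has a candidate.

**Lemma 6.** Every feasible point of Eq 10 is a convex combination of integral feasible points.

*Proof.* Root each tree of the candidate graph at an entity $i$, and sample $T_i$ from the distribution $z_i$. We proceed down the tree.

Suppose that record $d$ has parent $i$, and that $T_i$ has been sampled with law $z_i$. Put $y_j=\sum_{T\ni d}z_{jT}$ for each neighbor $j$ of $d$, so that $\sum_jy_j=1$. If $d\in T_i$, give $d$ to none of its children. Otherwise give it to one child, choosing $j$ with probability $y_j/(1-y_i)$. Overall, child $j$ receives $d$ with probability $y_j$.

Now sample $T_j$ from $z_j$, conditioned on containing $d$ exactly when $j$ received it. Then $T_j$ has law $z_j$. The result is a random integral feasible point with mean $z$. ∎

**Lemma 7.** There are prices $p$ and a partition of $\mathcal D$ into local hypotheses $g_1^*,\dots,g_k^*$ such that:

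(i) $\Phi(g_i^*)=0$ for all $i$, and $\Phi(g)\le0$ for every local $g$;

(ii) $p_d\ge\sigma_d^*-o_\zeta(L)$ for every exceptional $d$;

(iii) all records of $C_i^\circ$ have the same price $t_i=(\tfrac12+o_\zeta(1))U_i$.

*Proof.* By Lemma 6, Eq 10 has an integral optimum $(T_i)_i$. Put $g_i^*=C_i^\circ\cup T_i$. LP duality gives prices for the exceptional records such that

$$
T_i\ \text{ maximizes }\ w(C_i^\circ\cup T)-p(T)\ \text{ over }T\subseteq F_i,\qquad\text{for every }i. \tag{11}
$$

We enforce (ii) one record at a time. Let $j$ satisfy $\sigma_{dj}=\sigma_d^*$, so that $d\in F_j$. If $d\notin T_j$, then Eq 4 and Eq 11 already give (ii).

If $d\in T_j$, let $p'$ be the least marginal value of $d$ to a set $C_j^\circ\cup T$ with $T\subseteq F_j\setminus\{d\}$. By Eq 4, $p'=\sigma_d^*+o_\zeta(L)$. If $p_d<p'$, raise $p_d$ to $p'$. Then $T_j$ is still best among the sets containing $d$, and adding $d$ to a set without it does not lower the objective. So Eq 11 still holds for $j$. It also holds for each $i\ne j$, because $d\notin T_i$.

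Finally, choose $t_i$ so that $\Phi(g_i^*)=0$. With Eq 11, this gives (i). The maximum in Eq 11 is $|C_i^\circ|t_i$. It is at least $w(C_i^\circ)$, and by Eq 4 and (ii) it is at most $w(C_i^\circ)+o_\zeta(L)$. Lemma 1(ii) and $|C_i^\circ|\ge s_i-r$ now give (iii). ∎

Put $\bar\varphi_d=\min\{\varphi_d,(1+\varepsilon/4)L\}\ge0$. Lemmas 4 and 7 imply

$$
t_i\ge(1+\varepsilon/4)L\quad\text{for all }i,\qquad p_d\ge\bar\varphi_d-o_\zeta(L)\quad\text{for all }d. \tag{12}
$$

The prices depend on all the data, but $\bar\varphi$ depends only on the matched pairs. This lets us take a union bound over the non-matched pairs.

### 3.5 Pricing All Other Hypotheses

The *pieces* of a hypothesis $g$ are its nonempty intersections with the entities. For a nonempty $A\subseteq C_i$, define

$$
\chi(A)=\min\Big\{\sum_{d\in A}(\bar\varphi_d-\tau),\ \ 2L+2\zeta L\min(|A|,s_i-|A|)\Big\}.
$$

Let $\nu(g)$ be the number of non-matched pairs in $g$, and let $w^\times(g)$ be their total weight.

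**Lemma 8.** Whp every hypothesis $g$ satisfies

$$
w^\times(g)\le\sum_{A\text{ piece of }g}\chi(A)-h\kappa\,\nu(g)/8.
$$

*Proof.* Condition on the matched pairs only. By Eq 3 and the Chernoff bound with parameter $\beta$, a given $g$ fails with probability at most $\prod_Ae^{-\beta\chi(A)}$. The sum over all $g$ is at most $e^S-1$, where $S=\sum_i\sum_{\emptyset\ne A\subseteq C_i}e^{-\beta\chi(A)}$.

Let $Z=\sum_de^{-\beta(\bar\varphi_d-\tau)}$. Summing separately over the two terms in the definition of $\chi$ gives

$$
S\le(e^Z-1)+\sum_i2n^{-2\beta}(1+n^{-\zeta})^{s_i}\le(e^Z-1)+2e\,n^{1-2\beta}.
$$

By Lemma 4(ii), $\mathbb EZ\le e^\tau\big(n^{-h/3}+n^{1-\beta(1+\varepsilon/4)}\big)\to0$. Thus $S\to0$ in probability. ∎

**Lemma 9.** On the events above, $\Phi(g)<0$ for every hypothesis $g$ that is not local.

*Proof.* By Lemma 8,

$$
\Phi(g)\le\sum_{A\text{ piece of }g}\big(\Phi(A)+\chi(A)\big)-h\kappa\,\nu(g)/8. \tag{13}
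$$

Call a piece $A\subseteq C_i$ *major* if $|A|>s_i/2$, and *minor* otherwise.

*Minor pieces.* We show that

$$
\Phi(A)+\chi(A)\le-\tau|A|/2. \tag{14}
$$

If $|A|\le20r$, then $w(A)=o_\zeta(L)$. The bound follows from Eq 12 and the first term in $\chi$.

If $|A|>20r$, we combine three estimates:

- By Lemma 1(ii), $w(A)\le(\tfrac14+o_\zeta(1))U_i|A|$.
- By the second term in $\chi$, $\chi(A)\le(\tfrac1{20}+o_\zeta(1))U_i|A|$.
- At least $19/20$ of the records of $A$ are regular, so Lemma 7(iii) and Eq 12 give $p(A)\ge(\tfrac{19}{40}-o_\zeta(1))U_i|A|$.

Since $\tfrac14+\tfrac1{20}-\tfrac{19}{40}=-\tfrac7{40}$, Eq 14 follows.

*Major pieces.* Let $B=C_i^\circ\setminus A$. We show that

$$
\Phi(A)+\chi(A)\le3L-\tau|B|/2. \tag{15}
$$

The set $A\cup B$ consists of the core and fewer than $r$ exceptional records. We have $\Phi(C_i^\circ)\le0$, so Eq 4 and Lemma 7(ii) give $\Phi(A\cup B)\le o_\zeta(L)$. Removing $B$ gives

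$$
\Phi(A)=\Phi(A\cup B)-\sum_{d\in B}\big(u_d-t_i+o_\zeta(L)\big)+w(B).
$$

Each $d\in B$ has $u_d\ge0.9U_i$. Since $|B|<s_i/2$, we also have $w(B)\le(\tfrac14+o_\zeta(1))U_i|B|$. Therefore $\Phi(A)\le o_\zeta(L)-0.1\,U_i|B|$. Adding $\chi(A)\le2L+2\zeta L(|B|+r)$ proves Eq 15.

We now distinguish cases by the number $q$ of major pieces of $g$.

*Case $q=0$.* Eq 13 and Eq 14 give $\Phi(g)<0$.

*Case $q\ge2$.* Each major piece has more than $L/\kappa$ records, so $\nu(g)\ge qL^2/(2\kappa^2)$. Then $h\kappa\nu(g)/8\ge qhL/(16\zeta)>3qL$. Eqs 13–15 give $\Phi(g)<0$.

*Case $q=1$.* Let the major piece lie in $C_i$, and let $B=C_i^\circ\setminus g$. Eqs 13–15 give

$$
\Phi(g)\le3L-\tfrac\tau2\big(|B|+|g\setminus C_i|\big).
$$

So we may assume that $|B|+|g\setminus C_i|\le600/h$. Start from the local hypothesis $C_i^\circ\cup(g\cap F_i)$, where $\Phi\le0$. We reach $g$ by removing the records of $B$ and adding those of $g\setminus(C_i^\circ\cup F_i)$. There are $O(1)$ steps, so Eq 4 applies throughout. Each step strictly lowers $\Phi$:

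- Removing $d\in B$ changes $\Phi$ by $t_i-u_d+o_\zeta(L)\le-0.3U_i$.
- Adding an exceptional $d\notin F_i$ changes it by $\sigma_{di}-p_d+o_\zeta(L)\le-\tau+o_\zeta(L)$.
- Adding a regular $d$ from another entity changes it by at most $(1+\varepsilon/8)L-(1+\varepsilon/4)L+o_\zeta(L)$.

Since $g$ is not local, there is at least one step. Hence $\Phi(g)<0$. ∎

*Proof of Theorem 1.* Singletons are not local, so Lemma 9 gives $p_d>0$ for all $d$. For any feasible $\gamma$, Lemmas 7 and 9 give

$$
\sum_gw(g)\gamma_g=\sum_g\Phi(g)\gamma_g+\sum_dp_d\sum_{g\ni d}\gamma_g\le p(\mathcal D)=\sum_iw(g_i^*).
$$

So $(g_i^*)_i$ is optimal. Any optimal $\gamma$ attains equality, so it uses only local hypotheses and covers every record exactly once. It is therefore a feasible point of Eq 10. By Lemma 6 it is a convex combination of packings, and these must all be optimal. This proves (a).

An optimal packing has one local hypothesis per entity, so it misplaces only exceptional records. Lemmas 3 and 5 give the two bounds in (b). At most $O(n^{1-h/2+\zeta})=o(n)$ pairs are misclassified, while at least $n/2$ pairs are true matches. So the F1 score tends to 1. ∎

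## 4 Application: Thresholds for Entity Resolution

In this section all entities have the same size $s\ge2$. Section 4.1 shows that the certified optimum can differ from the ground truth. Sections 4.2 and 4.3 treat the other side of the threshold. Section 4.4 summarizes the Gaussian case.

### 4.1 Tightness without Exact Recovery

Let $\mathrm{Ch}=-\min_{[0,1]}\psi$ be the Chernoff information between $P$ and $Q$.

**Theorem 2.** Under the hypotheses of Theorem 1, suppose that all entities have size $s$ and that $s\,\mathrm{Ch}\le(1-\varepsilon)L$. Then whp every optimal packing satisfies $\sum_i|C_i\setminus g_i|\ge n^{\varepsilon/2}$.

*Proof.* Eq 2 with $t=-1/K$ gives $\mathrm{Ch}\ge\kappa/(2K)$. Hence $s\kappa=O(L)$, and Eq 7 applies.

Choose $\rho\in(0,1)$ with $s\psi'(\rho)=\varepsilon L/2$. For $d\notin C_i$, Eq 7 gives

$$
\Pr[\sigma_{di}\ge sb+\varepsilon L/3]\ge n^{-1+\varepsilon/2-o(1)}.
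$$

Each record has at least $n^{1-\zeta}-1$ independent trials. So whp $\sigma_d^*\ge sb+\varepsilon L/3$ for all $d$.

Next apply Eq 7 at the minimizer of $\psi$. Under $Q$, a sum of $s-1$ log-likelihood ratios has absolute value $O(\sqrt L)$ with probability at least $n^{-1+\varepsilon-o(1)}$. On that event the likelihood ratio is $e^{\pm O(\sqrt L)}$, so the same bound holds under $P$.

Select one record from each entity. Their own scores are independent, so whp at least $n^{\varepsilon/2}$ of them have $u_d\le sb+O(\sqrt L)$. For such a record $\sigma_d^*-u_d>\tau$, and its own entity is not a candidate. No local hypothesis of that entity contains it. ∎

### 4.2 No Estimator Succeeds below the Threshold

Let the ground truth $\pi$ be a uniformly random partition into blocks of size $s$. Let $\mathbf P$ be the resulting law of the data. Let $\mathbf Q$ be the law in which every comparison is drawn from $Q$.

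**Theorem 3.** Let $0<\varepsilon\le1$ and $K\ge1$, and let $\zeta$ be sufficiently small. Assume (A1)–(A3) and $s\kappa\le(2-\varepsilon)L$. Then:

(a) the expected F1 score of every estimator tends to 0;

(b) every event of $\mathbf Q$-probability $e^{-\Omega(n)}$ has $\mathbf P$-probability $o(1)$.

*Proof.* Call a partition *typical* if every nonempty subset $A$ of one of its blocks has $\ell(A)\le(1-\varepsilon/4)(|A|-1)L$. By Lemma 1(ii), the ground truth is typical whp.

*Overlap of two partitions.* Let $\omega(\pi,\pi')=\sum_A(|A|-1)$, summed over the blocks of the common refinement. Fix $\pi$ and an order of the records, and let $\pi'$ be uniform.

If $\omega\ge j$, there are $j$ records that each share a block of both partitions with an earlier record. These records and their partners can be chosen in at most $(ns)^j/j!$ ways. Generate $\pi'$ by placing the records in $n$ slots, and reveal the slots of the $v\le2j$ records involved, in order. The $t$-th of them joins its partner's block with probability at most $s/(n-t+1)$. Since $n(n-1)\cdots(n-v+1)\ge(n/e)^v$, all $j$ do so with probability at most $(e^2s/n)^j$.

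Hence $\Pr[\omega\ge j]\le(e^2s^2)^j/j!$. With $J=n^{1-\varepsilon/10}$, it follows that

$$
\mathbb E_{\pi'}\,n^{(1-\varepsilon/8)\omega}\le\exp\big(e^2s^2n^{1-\varepsilon/8}\big)\le e^J. \tag{16}
$$

*Likelihood ratios.* Let $\mathcal L_{\pi'}=\exp\sum_{C\in\pi'}\ell(C)$, and let $\mathcal L=\mathbb E_{\pi'}\mathcal L_{\pi'}=d\mathbf P/d\mathbf Q$. Condition on the ground truth $\pi$ and on its matched pairs, and suppose that $\pi$ is typical. Since $\mathbb E_Qe^\ell=1$, the conditional mean of $\mathcal L_{\pi'}$ is

$$
\exp\sum_{A}\ell(A)\le n^{(1-\varepsilon/4)\,\omega(\pi,\pi')}, \tag{17}
$$

where $A$ again ranges over the common refinement.

(a) By Eq 16 and Eq 17, the conditional mean of $\mathbb E_{\pi'}[\mathcal L_{\pi'};\,\omega\ge J]$ is at most $n^{-\varepsilon J/8}e^J\le n^{-3}$. Also $\mathbf P[\mathcal L\le1/n]\le1/n$. So a sample $\pi'$ from the posterior has $\omega(\pi,\pi')<J$ whp.

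Each partition matches $N=n(s-1)/2$ pairs, and the two share at most $s\omega/2$ of them. The expected number of shared pairs is therefore $o(N)$. This expectation equals $\mathbb E\sum_eq_e^2$, where $q_e$ is the posterior probability that $e$ is a match.

For nonempty $\hat E$, the F1 score is at most $|\hat E\cap E^*|/(|\hat E|N)^{1/2}$. By Cauchy–Schwarz, its posterior mean is at most $(\sum_eq_e^2/N)^{1/2}$. This proves (a).

(b) Let $\tilde{\mathcal L}=\mathbb E_\pi[\mathcal L_\pi;\,\pi\text{ typical}]$. Eq 16 and Eq 17 give $\mathbb E_{\mathbf Q}\tilde{\mathcal L}^2\le\mathbb E_{\mathbf Q}[\tilde{\mathcal L}\mathcal L]\le e^J$. For any event $\mathcal E$,

$$
\mathbf P(\mathcal E)\le o(1)+\mathbb E_{\mathbf Q}[\tilde{\mathcal L};\mathcal E]\le o(1)+\big(e^J\mathbf Q(\mathcal E)\big)^{1/2}.
$$

Since $J=o(n)$, this proves (b). ∎

### 4.3 The Relaxation Is Not Tight below the Threshold

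Below the threshold, the best hypotheses are formed by noise. A fractional solution can spread its mass over the very best of them, while a partition must also make them disjoint. Disjointness costs about a factor $e^{-n}$ in the first moment, which produces a linear gap.

**Theorem 4.** Let $0<\varepsilon\le1$ and $0\le\eta\le1/2$, and let $\zeta$ be sufficiently small. In the Gaussian model, suppose that $n^{-\zeta}\le\kappa\le\zeta$, that $2\le s\le n^\zeta$, and that $s\kappa\le(2-\varepsilon)L$. Then whp $\mathrm{LP}-\mathrm{ILP}\ge n/5$.

*Proof.* Let $\beta_0=1-\eta$. Under $\mathbf Q$ the weights are independent $N(-\beta_0\kappa,2\kappa)$ variables. For $1\le m\le n$, put

$$
L_m=\frac1m\log\frac{n^m}{m!},\qquad y_m=\frac{(m-1)\kappa}2,
$$

$$
v_m=2\sqrt{y_mL_m}-\beta_0y_m=\frac{L_m}{\beta_0}-\beta_0\Big(\sqrt{y_m}-\frac{\sqrt{L_m}}{\beta_0}\Big)^2.
$$

The numbers $L_m$ lie in $[0,L]$ and decrease with $m$. Let $V=\max_mv_m$. Taking $m=\lceil2L/(\beta_0^2\kappa)\rceil$ shows that $V=(1+o_\zeta(1))L/\beta_0$. Consequently a maximizer $m$ satisfies

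$$
L_m=(1+o_\zeta(1))L,\qquad y_m=(1+o_\zeta(1))L/\beta_0^2,\qquad L/\zeta\le m\le n^{2\zeta}. \tag{18}
$$

**(A) Upper bound on ILP.** For every $m$, some $\rho_m\in[\beta_0/2,2\beta_0]$ satisfies

$$
y_m(\rho_m-\beta_0)+L_m/\rho_m\le V.
$$

If $\sqrt{L_m/y_m}$ lies in this interval, take that value, and the left side equals $v_m$. If it lies above the interval, or if $m=1$, then $\rho_m=2\beta_0$ gives at most $3L/(4\beta_0)$. If it lies below, then $\rho_m=\beta_0/2$ gives at most 0.

For $|g|=m$, put $x_g=\rho_m(w(g)-Vm)$. We have $\log\mathbb E_{\mathbf Q}e^{\rho w(g)}=my_m\rho(\rho-\beta_0)$, and therefore

$$
\mathbb E_{\mathbf Q}\,e^{x_g}\le m!/n^m.
$$

Disjoint hypotheses have independent weights. Over the partitions of a fixed $j$-set, the products $\prod_g|g|!$ sum to at most $j!$ times the number of integer partitions of $j$. That number is $e^{O(\sqrt n)}$. Hence the sum of $\mathbb E_{\mathbf Q}\exp\sum_gx_g$ is at most

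- $n!\,n^{-n}e^{O(\sqrt n)}=e^{-n+O(\sqrt n)}$ over all partitions of $\mathcal D$;
- $\sum_j\binom njj!\,n^{-j}e^{O(\sqrt n)}=e^{O(\sqrt n)}$ over all packings.

By Markov's inequality, with $\mathbf Q$-probability $1-e^{-\Omega(n)}$, every partition has $\sum x_g\le-0.9n$ and every packing has $\sum x_g\le0.1n$. By Theorem 3(b), the same holds whp under $\mathbf P$.

Consider any partition. Its positive terms $x_g$ come from a packing, so they sum to some $a\le0.1n$. Its negative terms sum to at most $-0.9n-a$. Thus

$$
\sum_gw(g)-Vn=\sum_g\frac{x_g}{\rho_{|g|}}\le\frac{2a}{\beta_0}-\frac{0.9n+a}{2\beta_0}\le-\frac{0.3n}{\beta_0}.
$$

Every packing extends to a partition of equal weight by adding singletons. So $\mathrm{ILP}\le Vn-0.3n/\beta_0$.

**(B) Lower bound on LP.** The planted weights can be obtained from $\mathbf Q$ by adding $2\kappa$ to each matched pair, which cannot lower $\mathrm{LP}$. We may therefore work under $\mathbf Q$.

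Let $m$ be a maximizer of $v_m$. Put $\delta=1/20$ and $T^2=2m(L_m-\delta)$. Call an $m$-set *heavy* if its weight is at least $T$ standard deviations above its mean. This has probability $q\ge e^{-T^2/2}/(3T)$. By Eq 18, a heavy set satisfies

$$
w(g)/m\ge2\sqrt{y_m(L_m-\delta)}-\beta_0y_m\ge V-0.06/\beta_0. \tag{19}
$$

Let $H_d$ be the number of heavy sets containing $d$, and let $\bar H=\mathbb EH_d$. We show that $H_d$ is concentrated.

Two $m$-sets that meet only in $d$ have independent weights. If they share $j=xm\ge2$ records, their correlation is at most $x^2$. By the Gaussian tail bound for their sum, both are heavy with probability at most

$$
e^{-T^2/(1+x^2)}\le9T^2q^2\exp\Big(\frac{2xj(L_m-\delta)}{1+x^2}\Big).
$$

Fix one $m$-set containing $d$. Among all $m$-sets containing $d$, the fraction sharing $j$ records with it is at most

$$
\binom{m-1}{j-1}\prod_{t=1}^{j-1}\frac{m-t}{n-t}\le2n\binom mj^2e^{-jL_j}\le2n\binom mj^2e^{-jL_m}.
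$$

Combining these bounds gives

$$
\frac{\operatorname{Var}H_d}{\bar H^2}\le18T^2\sum_{j=2}^mn\binom mj^2\exp\Big(-\delta j-(L_m-\delta)\,j\,\frac{(1-x)^2}{1+x^2}\Big).
$$

Choose an absolute constant $x_0\in(1/2,1)$ such that $\binom mj^2\le e^{\delta j/2}$ whenever $x\ge x_0$. The summands with $x\ge x_0$ are then at most $ne^{-\delta m/4}\le1/n$.

For $x<x_0$, we use $\binom mj^2\le e^{4\zeta Lj}$ and $j(1-x)^2/(1+x^2)\ge1.6$. The latter follows from $j\ge2$ when $x\le0.1$, and from $m\to\infty$ otherwise. These summands are at most $n^{-0.6+o_\zeta(1)}$. Since $T^2m=n^{o_\zeta(1)}$, we obtain $\operatorname{Var}H_d\le n^{-1/2}\bar H^2$.

It follows that whp $\sum_d|H_d-\bar H|\le n^{0.8}\bar H$. There are then at least $(n-n^{0.8})\bar H/m$ heavy sets. Call $d$ *overloaded* if $H_d>(1+n^{-1/8})\bar H$. Such a record has $H_d\le2n^{1/8}|H_d-\bar H|$. So at most $2n^{0.925}\bar H$ heavy sets contain an overloaded record.

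Discard those sets, and give each remaining heavy set the value $\gamma_g=1/((1+n^{-1/8})\bar H)$. This solution is feasible, and $m\sum_g\gamma_g\ge n-n^{0.95}$. By Eq 19 and $V=O(L)$, we get $\mathrm{LP}\ge Vn-0.1n/\beta_0$. Subtracting the bound from (A) proves the theorem. ∎

### 4.4 Gaussian Example

In the Gaussian model, $\mathrm{Ch}=\kappa/4$. Suppose that $s\kappa=c\log n$ for a constant $c$. Take $\eta>0$ small in terms of $c$, and then $\zeta$ small. Assume $n^{-\zeta}\le\kappa\le\zeta$ and $s\le n^\zeta$. Theorems 1–4 give the following picture.

| Signal | Relaxation in Eq 1 (whp) | Accuracy |
|---|---|---|
| $c<2$ | gap at least $n/5$ | expected F1 $\to0$ for every estimator |
| $2<c<4$ | tight | F1 $\to1$, with $n^{\Omega(1)}$ records misplaced |
| $c\ge4$ | tight | F1 $\to1$ |

## 5 Conclusions

In the planted model, the set-packing relaxation is tight down to the threshold at which the entities can be recovered at all. Under the hypotheses of Theorem 1, whp any basic optimal solution at which exact CG terminates is already an optimal packing. No branching or cutting is needed. Tightness also survives any blocking rule that keeps the pairs of an optimal packing, since blocking only deletes hypotheses. If the entity sizes are bounded, Theorem 1(b) confines the optimum to hypotheses of bounded size, so an LP of polynomial size finds it.

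The results have limits. We give no polynomial bound on pricing when entity sizes grow. Theorem 1 needs independent comparisons and needs every entity to exceed the threshold size, so it does not cover data with singleton entities. The gap below the threshold is proved only for Gaussian comparisons with $n^{-\zeta}\le\kappa\le\zeta$.

## Appendix: Cycle, Odd Wheel and Semidefinite Relaxations

The standard relaxation of correlation clustering maximizes $\sum_ew_ef_e$ over $f_e\in[0,1]$ (Nowozin and Jegelka 2009). It imposes the cycle inequalities $f_{d_1d_3}+f_{d_2d_3}-f_{d_1d_2}\le1$. It also imposes the odd wheel inequalities

$$
\sum_{j=1}^q\big(f_{d_0d_j}-f_{d_jd_{j+1}}\big)\le\lfloor q/2\rfloor\qquad(q\ge3\text{ odd},\ d_{q+1}=d_1).
$$

Its semidefinite strengthening requires in addition that $f$, as a symmetric matrix with unit diagonal, be positive semidefinite.

**Proposition 5.** Under the hypotheses of Theorem 1, whp the standard relaxation has value at least $n^{1-6\zeta}\,\mathrm{ILP}$. Its semidefinite strengthening has value at least $n^{1/2-6\zeta}\,\mathrm{ILP}$.

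*Proof.* By Theorem 1 and its proof, together with Lemma 1(i), $0<\mathrm{ILP}\le n^{1+2\zeta}$.

Write $w^+=\max(w,0)$. The size assumptions give $\mathbb E_Pw^+\ge\kappa\ge n^{-\zeta}$. By (A1), (A2) and Cauchy–Schwarz, $\mathbb E_P[w^+;\,\ell>\zeta L]=O(Ln^{-3/2})$. Hence

$$
\mathbb E_Q[w^+;\,\ell\le\zeta L]\ge n^{-\zeta}\,\mathbb E_P[w^+;\,\ell\le\zeta L]\ge n^{-2\zeta}/2.
$$

By Hoeffding's inequality, whp the non-matched pairs of positive weight have total weight at least $n^{2-3\zeta}$. Let $W$ be the adjacency matrix of these pairs.

Any $f$ with all pair values in $[0,1/3]$ satisfies the cycle and odd wheel inequalities. Taking the pair values of $W/3$ proves the first claim.

For the second claim, note that $\mathbb EW$ is a multiple, by a factor in $[0,1]$, of the all-ones matrix minus the block-diagonal matrix of the entities. So $\mathbb EW\succeq-n^\zeta I$. A symmetric matrix whose entries on and above the diagonal are independent, centered and bounded by 1 has norm at most $c_0\sqrt n$ whp, for an absolute constant $c_0$ (Vershynin 2018, Section 4.4). Thus $f=I+W/(2c_0\sqrt n)$ is positive semidefinite and feasible. Its value is at least $n^{3/2-3\zeta}/(2c_0)$. ∎
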